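\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bin}{\{0,1\}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\Flip}{\mathsf{Flip}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Adversarial Examples and Metrics, by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is usually made robust against adversarial examples in one metric, although the attacker may work in another. D\"ottling, Grosse, Backes and Molloy showed that this uncertainty can be expensive. They gave a learning problem for which a small robust model exists once the metric is known, while every model below a much larger size is fooled in a metric selected after training. Their proof builds extractable big-key public key encryption from maliciously secure laconic conditional disclosure of secrets. We give an elementary, self-contained proof of their theorem, consisting of a second moment estimate and a union bound. It needs no cryptographic assumption, covers computationally unbounded classifiers, and raises the lower bound from half the size of the known upper bound to almost all of it.
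\end{abstract}

\section{Introduction}

Several works use cryptography to explain why adversarial examples are hard to avoid~\cite{BLPR18,DNV19,GJMMW22}. They construct learning problems on which every classifier with limited resources errs once its input is slightly perturbed. What counts as a slight perturbation is specified by a metric, and in these works the learner knows that metric.

\paragraph{The Choice of the Metric}
D\"ottling, Grosse, Backes and Molloy~\cite{DGBM20} studied a learner who knows only a class of possible metrics. In their problem, $\ell$ bits of model suffice for any one metric, and $n\ell$ bits suffice for all metrics together. Yet an efficient adversary who selects the metric after training fools all models up to a size of about $n\ell/2$.

\paragraph{The Known Proof}
In~\cite{DGBM20}, each feature encrypts the label under its own long key. The adversary runs an adaptive sequence of hybrid experiments to find the features to which the classifier reacts. A knowledge extractor then recovers the keys of these features from the model, so there cannot be many of them. Most of the effort lies in obtaining an encryption scheme with such an extractor. It is built from collision resistant hashing and laconic conditional disclosure of secrets~\cite{DGGM19}, through reductions between three security notions, and it rests on an assumption such as Decisional Diffie--Hellman or Learning with Errors. The conclusion, however, is a statement about storage. This suggests the following question:
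\begin{center}
\emph{Can the cost of an uncertain metric be established by counting alone?}
\end{center}

\subsection{Our Contributions}

We show that it can. The following is the main theorem of~\cite{DGBM20}, without its cryptographic assumptions and with a stronger last item. All sizes are in bits.

\begin{theorem}[Informal]\label{thm:main}
Let $\lambda$ be a security parameter and let $n,\ell$ be polynomially bounded, with $\ell\ge 6(n+\lambda)$. There are a binary learning problem $\Pi$ and a class $\M$ of metrics with these properties.
\begin{enumerate}
\item Samples have size at most $n\lambda$.
\item An efficient learner who is told a metric in $\M$ finds a model of size $\ell$ that is robust in this metric.
\item An efficient learner finds a model of size at most $n\ell$ that is robust in all metrics in $\M$.
\item One efficient adversary fools every classifier whose model has size at most $n\ell-3n(n+\lambda)$, in a metric in $\M$ which it selects. This includes all models of size at most $n\ell/2$.
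\end{enumerate}
\end{theorem}

Items 2--4 are stated formally as Theorems~\ref{thm:small}--\ref{thm:attack}. The inequality $\ell\ge6(n+\lambda)$ makes the hypothesis $\ell\gg n,\lambda$ of~\cite{DGBM20} explicit. For their example $n=10^4$, $\lambda=10^3$, $\ell=10^{10}$, one metric can be handled with $10^{10}$ bits and all metrics with $10^{14}$ bits, whereas $10^{14}-3.3\cdot10^8$ bits are too few.

\paragraph{Perspective}
We keep the weighted Hamming metrics of~\cite{DGBM20}, in which a bare majority of the features is protected. We also keep their demanding notion of fooling: the classifier must treat perturbed samples like clean samples of the other class. We do change the learning problem, which now has $2n$ short features and no public keys. Their adversary generates test samples from the public keys. Ours draws labeled samples, as the learner does, and has oracle access to the classifier.

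\section{Technical Outline}\label{sec:outline}

This section fixes the setting and explains the construction. The Appendix contains the complete proofs.

\paragraph{The PAC Model}
A binary learning problem has a random secret state $K$ and an efficient sampler $\Samp_K(b)$ for each class $b\in\bin$. A learner turns labeled samples into a bit string $h$, the model. A classifier $\C$ is a possibly randomized procedure, fixed independently of $K$, which maps a model $h$ and an instance $\x$ to a bit $\C_h(\x)$.

\paragraph{Weighted Hamming Metrics}
Our instances have $2n$ features. Following~\cite{DGBM20}, define
\[
\Delta_T(\x,\x')=|\{i\in T: x_i\ne x_i'\}|+\frac1{2n}\,|\{i\notin T: x_i\ne x_i'\}|,
\qquad
\M=\{\Delta_T: T\subseteq[2n],\ |T|=n+1\}.
\]
A perturbation is permitted if it moves the instance by less than $1$. This holds exactly if it leaves the features in $T$ unchanged, and we call those features \emph{protected}.

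\paragraph{The Construction}
The state is a list $K=(k_1,\dots,k_n)$ of random keys of about $\ell$ bits each. Every feature encrypts the label. There are $n$ \emph{cheap} features, which use the keys $k_1,\dots,k_n$, and $n$ \emph{expensive} features, which use all of $K$ as their key. Each protected set contains a cheap feature, so one key suffices if the metric is known. Each protected set is a majority, so $K$ suffices if it is not.

\paragraph{Lists in Place of Extraction}
To encrypt a bit we add to it a parity of key bits, selected by a short public seed. Anyone can flip the encrypted bit, so the adversary needs no key. The parities belonging to different keys are nearly orthogonal functions of the seed, and a fixed function can correlate with only few of them. Thus a model determines a short list of keys for each feature, and the classifier notices a flip in that feature only if the true key is on the list.

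We only count the keys on these lists and never compute them. In particular, we need not simulate the other features, which is the purpose that public keys serve in the reduction of~\cite{DGBM20}. Given the seeds, a sample has just $2n$ further bits, and our lists allow for all their values.

\paragraph{Choosing the Metric}
There are too few small models for one of them to list $K$, or to list all of $k_1,\dots,k_n$. Hence the classifier ignores the plaintexts of all expensive features and of some cheap feature $i$. These $n+1$ features already form a protected set. The adversary protects them and flips the rest. As only $i$ is unknown, it can try all $n$ possibilities. The expensive features thus remove the need for an adaptive search among exponentially many metrics, and they also give the stronger bound.

\section{Related Work}

The closest work is~\cite{DGBM20}, which contains the only earlier proof of the theorem that we know of. From it we take the metrics, the use of encrypted labels as features, both robust classifiers, and the plan of showing that a classifier which reacts to many features compresses their keys. Montasser et al.~\cite{MHS21} also consider unknown perturbation sets, but bound samples and oracle calls instead of model size.

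Our tools are classical. The parities come from the powering construction of Alon et al.~\cite{AGHP92}. The bound on the lists follows the second moment proof of the Johnson bound, which is closely tied to the leftover hash lemma~\cite{TZ04}. Analyzing a randomness extractor by counting the strings on which a distinguisher succeeds is familiar from Trevisan~\cite{Tre01}, and Lu~\cite{Lu04} and Vadhan~\cite{Vad04} use extractors for encryption in the bounded storage model.

It is also known that bounded information about many keys leaves some of them secure. This appears in min-entropy splitting~\cite{DFRSS07}, in the multi-instance encryption of Dinur et al.~\cite{DSWZ23}, and, closest to our argument, in the multi-instance extractors which Guan, Wichs and Zhandry~\cite{GWZ23} obtain from list-decodable codes. Our count is an elementary variant of this phenomenon. In learning theory, Garg et al.~\cite{GJMMW22} prove lower bounds on model size for a fixed metric. They mask a tamper-resistant copy of the label with a parity of a long secret, much as our expensive features do. Our contribution is to arrange these ideas into a short proof of Theorem~\ref{thm:main}. The proof invokes no result from these works.

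\section{Conclusion}

Uncertainty about the metric can increase the size of a robust model by a factor of almost $n$, even for samples of only $n\lambda$ bits. We have shown that this separation follows from a count of models and keys, and that computational hardness is not needed for it.

\appendix

\section{Overview}

Appendix~\ref{app:enc} defines the encryption scheme and proves the one lemma we need about its security. Appendix~\ref{app:pac} defines the learning task and proves the four items of Theorem~\ref{thm:main} in order.

Throughout, $n$ and $\ell\ge6(n+\lambda)$ are positive integers bounded by a polynomial in $\lambda$, and $\lambda$ is sufficiently large. We set
\[
w=\lfloor\lambda/5\rfloor,\qquad \beta=\sqrt{n\ell/2^{w}},\qquad d=\ell-\lceil\log_2 n\rceil .
\]
Note that $\beta=2^{-\Omega(\lambda)}$.

\section{Big-Key Encryption with Short Lists}\label{app:enc}

Let $\F$ be the field with $2^w$ elements, identified with $\bin^w$ through a basis over $\F_2$. A \emph{key} is a string $k$ of at most $n\ell$ bits, which we read as the polynomial $P_k(X)=\sum_j k[j]X^{j-1}$. A \emph{seed} is a pair $r=(z,u)\in\F^2$, and seeds are always uniform and independent. Define
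\[
p_k(r)=\langle P_k(z),u\rangle \bmod 2,\qquad \chi_k(r)=(-1)^{p_k(r)},
\]
and encrypt a bit $b$ with a fresh seed $r$ by
\[
\Enc(k,b)=(r,\ b\oplus p_k(r)),\qquad \Dec(k,(r,y))=y\oplus p_k(r).
\]
A ciphertext has $2w+1\le\lambda/2$ bits. Flipping its last bit turns $\Enc(k,b)$ into $\Enc(k,1-b)$. For distinct keys $k,k'$ of the same length, averaging over $u$ and then counting the roots of $P_k-P_{k'}$ gives
\begin{equation}\label{eq:orth}
\E_r[\chi_k(r)\chi_{k'}(r)]=\Pr_z[P_k(z)=P_{k'}(z)]\le\beta^2 .
\end{equation}

\begin{lemma}[Short Lists]\label{lem:list}
Let $\D$ be any randomized map from $2n$ ciphertexts to a bit. For every position $i\in[2n]$ and length $m\le n\ell$ there is a list $L\subseteq\bin^m$ of at most $2^{2n+\lambda}$ keys with the following property. For all keys $k_1,\dots,k_{2n}$ with $k_i\in\bin^m\setminus L$ and all bits $b_1,\dots,b_{2n}$, flipping $b_i$ changes
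\[
\Pr[\D(\Enc(k_1,b_1),\dots,\Enc(k_{2n},b_{2n}))=1]
\]
by at most $4\beta$.
\end{lemma}

\begin{proof}
Let $f(\mathbf r,\mathbf y)\in[0,1]$ be the probability that $\D$ outputs $1$ on the ciphertexts $(r_j,y_j)_{j\in[2n]}$. Write $\mathbf r_{-i}$ for the seeds other than $r_i$, and define
\[
\sigma(k)=\E_{\mathbf r_{-i}}\ \max_{\mathbf y\in\bin^{2n}}\Big|\E_{r_i}\big[f(\mathbf r,\mathbf y)\chi_k(r_i)\big]\Big|,
\qquad
L=\{k\in\bin^m:\sigma(k)>2\beta\}.
\]

We first check the stated property. Fixing $\mathbf r_{-i}$ fixes the bits $y_j=b_j\oplus p_{k_j}(r_j)$ for $j\ne i$. Let $\mathbf y^0$ and $\mathbf y^1$ extend them by $y_i=0$ and $y_i=1$. The conditional probability of output $1$ for $b_i=0$, minus that for $b_i=1$, equals
\[
\E_{r_i}\big[(f(\mathbf r,\mathbf y^0)-f(\mathbf r,\mathbf y^1))\,\chi_{k_i}(r_i)\big].
\]
Its average over $\mathbf r_{-i}$ has absolute value at most $2\sigma(k_i)\le4\beta$.

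To bound $|L|$, fix $\mathbf r_{-i}$ again. For each $k\in L$ choose a $\mathbf y$ attaining the maximum in $\sigma(k)$, and record the sign of the inner expectation. This splits $L$ into at most $Q=2^{2n+1}$ groups with a common $\mathbf y$ and a common sign. By Cauchy--Schwarz and~\eqref{eq:orth}, the maxima in a group $G$ add up to
\[
\Big|\E_{r_i}\Big[f(\mathbf r,\mathbf y)\sum_{k\in G}\chi_k(r_i)\Big]\Big|
\le\Big(\E_{r_i}\Big[\Big(\sum_{k\in G}\chi_k(r_i)\Big)^2\Big]\Big)^{1/2}
\le\sqrt{|G|+\beta^2|G|^2}\le\sqrt{|G|}+\beta|G|.
\]
The total over all groups is at most $\sqrt{Q|L|}+\beta|L|$, again by Cauchy--Schwarz. Averaging over $\mathbf r_{-i}$ yields
\[
2\beta|L|\le\sum_{k\in L}\sigma(k)\le\sqrt{Q|L|}+\beta|L|.
\]
Hence $|L|\le Q/\beta^2\le2^{2n+1+w}\le2^{2n+\lambda}$.
\end{proof}

\section{PAC-Learning}\label{app:pac}

\subsection{Robust Learning}

We use the learning model and the class $\M$ from Section~\ref{sec:outline}.

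\begin{definition}
A classifier $\C_h$ is \emph{robust} in a metric $\Delta$ if $\C_h(\tilde\x)=b$ whenever $\x$ is a sample of class $b$ and $\Delta(\x,\tilde\x)<1$.
\end{definition}

\begin{definition}\label{def:fool}
An adversary $\A$ may draw labeled samples and query $\C_h$. It selects a metric $\Delta\in\M$, and then maps a fresh sample $\x$ to an instance $\A(\x)$ with $\Delta(\x,\A(\x))<1$. It \emph{$\gamma$-fools} $\C_h$ if for both $b\in\bin$
\[
\big|\Pr[\C_h(\Samp_K(b))=b]-\Pr[\C_h(\A(\Samp_K(1-b)))=b]\big|<\gamma .
\]
Here $K$ and $h$ are fixed, and the probabilities are over all samples and the coins of $\A$ and $\C$.
\end{definition}

In the terminology of~\cite{DGBM20}, the first property implies strong robustness and the second rules out even weak robustness. In particular, a $\gamma$-fooled classifier with accuracy $\frac12+\epsilon$ on clean samples is wrong on perturbed samples with probability more than $\frac12+\epsilon-\gamma$.

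\subsection{Definition of the Learning Task}

\begin{definition}
The secret state of the problem $\Pi$ is a uniform string $K=(k_1,\dots,k_n)\in(\bin^d)^n$. With $k_{n+1}=\dots=k_{2n}=K$, its sampler is
\[
\Samp_K(b)=\big(\Enc(k_1,b),\dots,\Enc(k_{2n},b)\big).
\]
\end{definition}

A sample has at most $2n\cdot\lambda/2=n\lambda$ bits, which is item 1 of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:learn}
From $2(\ell+\lambda)$ labeled samples one can compute $K$ in polynomial time, except with probability $2^{-\lambda}$.
\end{lemma}

\begin{proof}
For each $i\in[n]$, a labeled sample reveals $r_i$ and $p_{k_i}(r_i)$, which is an $\F_2$-linear equation in the bits of $k_i$. By~\eqref{eq:orth}, a given wrong key satisfies it with probability at most $(1+\beta^2)/2\le2^{-1/2}$. There are at most $n2^d\le2^\ell$ pairs of an index and a wrong key. So all $n$ linear systems have unique solutions, except with probability $2^\ell\cdot2^{-(\ell+\lambda)}$. Gaussian elimination finds them.
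\end{proof}

\subsection{A small robust classifier for one metric}

\begin{theorem}\label{thm:small}
There are an efficient learner and classifier such that, given $T$ with $\Delta_T\in\M$, the learner outputs a model of $\ell$ bits that is robust in $\Delta_T$, except with probability $2^{-\lambda}$.
\end{theorem}

\begin{proof}
As $|T|=n+1$, there is an $i\in T\cap[n]$. The learner computes $K$ by Lemma~\ref{lem:learn} and stores $(i,k_i)$ in $\lceil\log_2n\rceil+d=\ell$ bits. The classifier decrypts feature $i$, which is protected.
\end{proof}

\subsection{A large robust classifier for all metrics}

\begin{theorem}\label{thm:large}
There are an efficient learner and classifier such that the learner outputs a model of at most $n\ell$ bits that is robust in all metrics in $\M$, except with probability $2^{-\lambda}$.
\end{theorem}

\begin{proof}
The learner computes and stores $K$. The classifier decrypts all $2n$ features and outputs the majority. The $n+1$ protected features decrypt to the true class.
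\end{proof}

\subsection{Fooling smaller classifiers in an adaptively chosen metric}

\begin{theorem}\label{thm:attack}
Let $s=n(\ell-3n-3\lambda)$, so that $s\ge n\ell/2$, and let $\gamma$ be inverse polynomial in $\lambda$. There is an adversary $\A$, running in time $\mathrm{poly}(n,\lambda,1/\gamma)$, with the following property. For every classifier $\C$ and all but a $2^{-\lambda}$ fraction of the states $K$, the adversary $\gamma$-fools $\C_h$ for every model $h$ of at most $s$ bits.
\end{theorem}

As the conclusion holds for all small models at once, it covers every learner, including an unbounded one that is given $K$.

\begin{proof}
For a model $h$ and $j\in[2n]$, let $L_j(h)$ be the list which Lemma~\ref{lem:list} provides for $\D=\C_h$, position $j$ and the length of $k_j$. These lists are defined without reference to $K$, and each has at most $B=2^{2n+\lambda}$ elements. Call $K$ \emph{bad} if
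\[
K\in\big(L_1(h)\times\dots\times L_n(h)\big)\ \cup\ L_{n+1}(h)\cup\dots\cup L_{2n}(h)
\]
for some $h$ of at most $s$ bits. There are fewer than $2^{s+1}$ such models, and each accounts for at most $B^n+nB\le2B^n$ states. Since $d\ge\ell-n$, the fraction of bad states is at most
\[
2^{s+2}B^n2^{-nd}\le2^{2-2n\lambda}\le2^{-\lambda}.
\]

Fix a state $K$ that is not bad and a model $h$ of at most $s$ bits. For $i\in[n]$ let $T_i=\{i\}\cup\{n+1,\dots,2n\}$, and let $\Flip_i$ flip the last bit of every feature outside $T_i$. This perturbation is permitted by $\Delta_{T_i}\in\M$. Define its gap by
\[
g_i=\max_{b\in\bin}\big|\Pr[\C_h(\Samp_K(b))=b]-\Pr[\C_h(\Flip_i(\Samp_K(1-b)))=b]\big|.
\]
Because $K$ is not bad, there is an $i^*\in[n]$ with $k_j\notin L_j(h)$ for all $j\in T_{i^*}$. The instance $\Flip_{i^*}(\Samp_K(1-b))$ consists of fresh encryptions of $1-b$ on $T_{i^*}$ and of $b$ elsewhere. Flipping the $n+1$ plaintexts in $T_{i^*}$ one at a time turns it into $\Samp_K(b)$. Lemma~\ref{lem:list} applies to each step, so
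\[
g_{i^*}\le4(n+1)\beta .
\]

It remains to find an index with a small gap. The adversary estimates each of the $2n+2$ probabilities occurring in $g_1,\dots,g_n$ from $\lceil64\lambda/\gamma^2\rceil$ fresh samples. It takes the index $i$ with the smallest estimated gap, selects $\Delta_{T_i}$, and applies $\Flip_i$ to its input. By Hoeffding's inequality, all estimates are within $\gamma/8$ of their true values, except with probability $(4n+4)e^{-2\lambda}$. In that case every gap is estimated to within $\gamma/4$, and hence $g_i\le g_{i^*}+\gamma/2$. The difference in Definition~\ref{def:fool} is therefore at most
\[
4(n+1)\beta+\gamma/2+(4n+4)e^{-2\lambda}<\gamma .\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
If the goal is only misclassification and the metric may depend on the input, no additional samples are needed. Given $\x$ and its class $1-b$, the adversary estimates $\Pr[\C_h(\Flip_i(\x))=b]$ to within $\gamma/8$ for each $i$ by repeated queries, and uses the index with the largest estimate. Compared with always using $i^*$, it loses at most $\gamma/4$ plus a negligible term. Its output is thus classified as $b$ with probability more than $\Pr[\C_h(\Samp_K(b))=b]-\gamma$.
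\end{remark}

\end{document}
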